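# Sharp Lower Bounds on the Symmetry Needed to Induce Universal Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint group invariant function induces a neural network and a ridgelet transform. By Schur's lemma, their composite is a scalar whenever the group acts irreducibly on $L^2$ of the data domain. For data in $\mathbb R^m$, this argument has been run with the affine group, of dimension $m^2+m$. We determine how small the group can be. An algebraic group acting irreducibly on an $m$-dimensional homogeneous space has dimension at least $2m$. Other connected Lie groups can be smaller: on a simply connected homogeneous space with an invariant measure, the minimum is exactly $\lceil 3m/2\rceil+2$ for every $m\ge4$. Both bounds allow nonlinear actions, and both are attained by symmetry groups of the ordinary fully-connected network. Without transitivity no such bound exists, since one $12$-dimensional group acts irreducibly in every dimension $m\ge 8$. The lower bounds come from extending Schur's lemma to fractions of differential operators.

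## 1. Introduction

Symmetry can replace computation in the proof of a universality theorem. Sonoda, Ishi, Ishikawa and Ikeda (2023) showed that a network built from a joint $G$-invariant function is inverted, up to a constant, by its ridgelet transform, provided that the regular representation of $G$ on $L^2(X)$ is irreducible. They verified this for the full affine group of $X=\mathbb R^m$. A smaller group has more joint invariant functions, so it lets the same argument cover more networks. In this study, we find the smallest groups for which the argument works.

| Volume-preserving action on an $m$-manifold | Least $\dim G$ with $L^2(X)$ irreducible |
|---|---|
| algebraic and transitive, $m\ge2$ | $2m$ |
| connected Lie group, transitive, $X$ simply connected, $m\ge4$ | $\lceil 3m/2\rceil+2$ |
| connected Lie group, smooth, $m\ge8$ | at most $12$ |

**Remark.** Sonoda, Hashimoto, Ishikawa and Ikeda (2025) extended the method to deep and vector-valued machines, assuming that the tensor product of the regular representation with a representation on the output space is irreducible. This forces the regular representation to be irreducible, so our lower bounds apply there too.

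The number $2m$ is what the orbit method predicts, because an irreducible representation on $L^2(X)$ should quantize a homogeneous phase space of dimension $2m$. The prediction is a theorem for nilpotent and exponential solvable groups (Kirillov, 1962; Pukanszky, 1967). For algebraic groups of affine maps that contain all translations, it follows from the open-orbit criterion of wavelet theory (Bernier and Taylor, 1996; see Führ and Rashidi, 2026, for recent developments). These arguments use the special structure of the group. Ours applies to all the groups in the first two rows, and shows exactly how far the prediction fails outside the algebraic class.

Several ingredients are borrowed. Measuring skew fields of differential operators by growth goes back to Gelfand and Kirillov (1966), and applying Schur's lemma to fractions in an enveloping algebra to Dixmier (1966). The saving of about $m/2$ dimensions in our examples is the mechanism behind small hypercyclic tuples of matrices (Shkarin, 2012; Abels and Manoussos, 2012). The non-transitive example combines cocycle representations of Mautner-type groups (Baggett, 1978) with the conjugation method of Anosov and Katok (1970), used for skew products by Nerurkar (1988).

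## 2. Preliminaries

We recall the reconstruction formula and collect the algebraic facts used later.

**Notation.** Boldface letters denote complex linear algebraic groups, Gothic letters denote Lie algebras, and a superscript $0$ denotes the identity component. We write $\mathbb T$ for the circle.

### 2.1. Joint Invariant Functions and Reconstruction Formula

Let a locally compact group $G$ act on $X$ and $\Xi$, preserving measures $dx$ and $d\xi$. A function $\phi$ on $X\times\Xi$ is *joint invariant* if $\phi(gx,g\xi)=\phi(x,\xi)$. Put
$$\mathtt{NN}_\phi[\gamma](x)=\int_\Xi\gamma(\xi)\phi(x,\xi)\,d\xi,\qquad \mathtt R_\psi[f](\xi)=\int_X f(x)\overline{\psi(x,\xi)}\,dx,\qquad \pi_gf=f\circ g^{-1}.$$

**Theorem 1** (Sonoda et al., 2023). *If $\phi,\psi$ are joint invariant, $\mathtt{NN}_\phi\circ\mathtt R_\psi$ is bounded on $L^2(X)$, and $\pi$ is irreducible, then $\mathtt{NN}_\phi\circ\mathtt R_\psi$ is a scalar.*

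For the full affine group, $dx$ is only *relatively invariant*: each $g$ multiplies it by a constant. In that case we rescale $\pi_g$ to be unitary. Every measure on a data domain below is a nonzero relatively invariant Radon measure.

### 2.2. Algebraic Groups

We use the following standard facts (Borel, 1991; Mostow, 1956).

- **(F1)** An algebraic subgroup defined over $\mathbb R$ is the stabilizer of a real line in a representation defined over $\mathbb R$.
- **(F2)** If $\mathbf G$ is the Zariski closure of a connected linear Lie group with Lie algebra $\mathfrak g$, then $\mathbf G$ normalizes $\mathfrak g_{\mathbb C}$, and $[\mathbf G,\mathbf G]$ has Lie algebra $[\mathfrak g,\mathfrak g]_{\mathbb C}$.
- **(F3)** A connected $\mathbf G$ is generated by homomorphic images of $\mathbb C^\times$ and $\mathbb C$. If it is commutative, each connected algebraic subgroup is a direct factor.
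- **(F4)** Under an algebraic homomorphism into $(\mathbb C^\times)^a\times\mathbb C^b$, the image of $\mathbf H(\mathbb R)^0$ is a closed subgroup $\mathbb T^r\times\mathbb R^s$. Every maximal compact torus of $\mathbf H(\mathbb R)^0$ maps onto $\mathbb T^r$.
- **(F5)** Every torus of $\mathbf G$ defined over $\mathbb R$ lies in a reductive Levi subgroup defined over $\mathbb R$.

### 2.3. Skew Fields

A Noetherian domain has a skew field of fractions, each element of which can be written both as $PQ^{-1}$ and as $Q'^{-1}P'$ (McConnell and Robson, 2001, Chapter 2). We need Artin's lemma from Galois theory in the following form.

**Lemma 2.** *Let a group $J$ act on a division $\mathbb C$-algebra $\mathcal K$ with fixed field $\mathcal K^J=\mathbb C$. If $d_1,\dots,d_M\in\mathcal K$ are linearly independent over $\mathbb C$, then the rows $(gd_1,\dots,gd_M)$, $g\in J$, span $\mathcal K^M$ as a left vector space.*

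*Proof.* Otherwise the system $\sum_i(gd_i)c_i=0$ $(g\in J)$ has a nonzero solution. The solutions form a $J$-stable right vector space. Take a nonzero solution $c$ of minimal support with one entry equal to $1$. For $h\in J$, the solution $hc-c$ has smaller support and so vanishes. Hence $c\in\mathbb C^M$, contradicting independence. ∎

## 3. Main Results

We state the three results and then prove the lower bounds. The examples are constructed in Section 4.

**Theorem 3** (Algebraic groups). *Let $\mathbf H\subset\mathbf G$ be defined over $\mathbb R$, with $\mathbf G$ connected. Put $G=\mathbf G(\mathbb R)$, $X=G/\mathbf H(\mathbb R)$ and $m=\dim X$. If $\pi$ is irreducible, then $\dim G\ge2m$. For every $m\ge2$, equality holds for a group of volume-preserving affine maps of $\mathbb R^m$.*

**Theorem 4** (Connected Lie groups). *Let a connected Lie group $G$ act transitively on an $m$-manifold $X$ with connected stabilizers, as is automatic when $X$ is simply connected. Suppose $\pi$ is irreducible.*

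*(a) If $dx$ is invariant and $m\ge4$, then*
$$\dim G\ge\lceil 3m/2\rceil+2 .$$
*For every $m\ge4$, equality holds for a group of affine maps of $\mathbb R^m$.*

*(b) If $dx$ is relatively invariant and $m\ge2$, then $\dim G\ge\lceil3m/2\rceil+1$. For every even $m$, equality holds for a group of affine maps of $\mathbb R^m$.*

**Theorem 5** (Non-transitive actions). *There is a connected solvable Lie group of dimension $12$ that, for every $m\ge8$, acts smoothly on $\mathbb T^2\times\mathbb R^{m-2}$, preserves volume, and has irreducible $\pi$.*

In other words, on a homogeneous domain the quadratic dimension of the affine group can be lowered to a linear one with slope $3/2$. Under the hypotheses of Theorem 4, no choice of nonlinear action, parameter domain or feature map lowers it further.

### 3.1. Skew Field Attached to Data Domain

Assume the hypotheses of Theorem 3 or 4, and let $H$ be the stabilizer of a point $o\in X$. We first arrange that:

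- $G$ is a Lie subgroup of $\mathbf G(\mathbb R)$, and $G^0$ is Zariski dense in $\mathbf G$;
- $X=Go$ is an orbit in the projective space of a real representation of $\mathbf G$.

For Theorem 3 this is (F1). For Theorem 4, divide $G$ by the kernel of the action. The group $N_G(H)/H$ acts freely on $X$ by right translations, and the resulting unitaries commute with $\pi$. Irreducibility therefore gives $N_G(H)=H$. Thus the center of $G$ acts trivially, and $G\cong\operatorname{Ad}G$. Since $H$ is connected, $N_G(\mathfrak h)=H$. So we may take for $\mathbf G$ the Zariski closure of $\operatorname{Ad}G$, and for $o$ the line determined by $\mathfrak h$ in $\bigwedge^{\dim\mathfrak h}\mathfrak g$.

In both cases let $\mathbf H$ be the stabilizer of $o$ in $\mathbf G$, and put
$$Y=\mathbf Go,\qquad \mathbf L=[\mathbf G,\mathbf G],\qquad\mathfrak l=[\mathfrak g,\mathfrak g],\qquad \tilde H=\mathbf H(\mathbb R)^0,\qquad \tilde G=G\tilde H .$$
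By (F2), $\tilde H$ normalizes $G$ and fixes its characters. Hence it acts on $X$ and multiplies $dx$ by constants, so $\pi$ extends to $\tilde G$. Note that $\dim Y$ may exceed $m$ when $G$ is not algebraic.

Let $\mathbb F=\mathbb C(Y)$. Every component of $X$ is Zariski dense in $Y$, so a nonzero element of $\mathbb F$ is analytic and nonzero on $X$ outside a closed null set. Let $\mathcal D$ be the algebra of differential operators generated by $\mathbb F$ and the vector fields in $\mathfrak g$.

Choose $v_1,\dots,v_m\in\mathfrak g$ spanning $T_oX$. The fields in $\mathfrak g_{\mathbb C}$ have rank $m$ everywhere on $Y$, so each is an $\mathbb F$-combination of the $v_i$. The ordered monomials $v^\alpha$ thus form an $\mathbb F$-basis of $\mathcal D$, whether we regard them as operators on $Y$ or on $X$. The principal symbols form a polynomial ring over $\mathbb F$, so $\mathcal D$ is a Noetherian domain.

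Let $\mathcal K$ be its skew field of fractions. The group $\mathbf G$ acts on $\mathcal K$, and $g\in\tilde G$ acts on $\mathcal D$ as conjugation by $\pi_g$. The fields in $\mathfrak g$ have constant divergence, so the formal adjoint $*$ preserves $\mathcal D$. It extends to $\mathcal K$ and commutes with $\tilde G$.

### 3.2. Schur's Lemma for Fractions

**Definition.** An *exponent* is an algebraic homomorphism of one of two kinds:

- $\chi:\mathbf G\to\mathbb C^\times$, such that some nonzero $z\in\mathcal K$ satisfies $gz=\chi(g)z$ for all $g$;
- $a:\mathbf G\to\mathbb C$, such that some $z\in\mathcal K$ satisfies $gz=z+a(g)$ for all $g$.

An *eigencharacter* is a unitary character $\omega$ of $\tilde G$ such that $\pi_gW\pi_g^{-1}=\omega(g)W$ for some nonzero bounded operator $W$.

By Schur's lemma such a $W$ is a multiple of a unitary. Hence the eigencharacters form a group.

**Lemma 6.** *(i) $\mathcal K^{\mathbf G}=\mathbb C$. (ii) The composite of an exponent with a unitary character of $\mathbb C^\times$ or $\mathbb C$ is an eigencharacter.*

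*Proof.* Suppose $gz=\chi(g)z+a(g)$ for $g\in\tilde G$, with scalars $\chi(g)\ne0$ and $a(g)$. We realize $z$ as a closed operator.

Consider all pairs $(Qf,(zQ)f)$, where $Q,zQ\in\mathcal D$, $f\in C_c^\infty(X)$, and both operators have smooth coefficients near $\operatorname{supp}f$. Let $\Gamma_z\subset L^2(X)^2$ be their span. Its first projection is nonzero and $\pi(G)$-invariant, hence dense. The same holds for $\Gamma_{z^*}$.

For a pair $(Pf',(z^*P)f')$ generating $\Gamma_{z^*}$, we have $P^*(zQ)=(z^*P)^*Q$ in $\mathcal D$. Integration by parts near $\operatorname{supp}f'$ gives
$$\langle (zQ)f,\,Pf'\rangle=\langle Qf,\,(z^*P)f'\rangle .$$
So $\Gamma_z$ is the graph of a densely defined operator with a densely defined adjoint. Its closure $Z$ satisfies
$$\pi_gZ\pi_g^{-1}=\chi(g)Z+a(g),\qquad g\in\tilde G.$$
If $Z$ is a scalar $c$, then $(z-c)Q=0$ for some $Q\ne0$, so $z=c$.

If $z$ is invariant, then $Z$ is a closed operator commuting with an irreducible representation, and so is a scalar. This proves (i).

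For a multiplicative exponent, $\ker Z$ is invariant and hence zero. In the polar decomposition $Z=W|Z|$, the operators $W$ and $|Z|^{is}$ have eigencharacters $\chi/|\chi|$ and $|\chi|^{is}$. These generate all the required characters.

For an additive exponent $a$ and $c\in\mathbb C$, replace $z$ by $(cz+(cz)^*)/2$. Then $Z$ is symmetric, and conjugation by $\pi_g$ shifts it by $b(g)=\operatorname{Re}(ca(g))$. Put $B(t)=(1+(Z-t)^*(Z-t))^{-1}$ for $t\in\mathbb R$. The operator $Z\oplus(-Z)$ has equal deficiency indices, so it has a self-adjoint extension $\hat Z$. Identifying $f$ with $f\oplus0$, we get
$$\langle B(t)f,f\rangle=\sup_{0\ne h\in\operatorname{dom}Z}\frac{|\langle f,h\rangle|^2}{\|h\|^2+\|(Z-t)h\|^2}\le\langle(1+(\hat Z-t)^2)^{-1}f,f\rangle .$$
By the spectral theorem, the right side has integral $C\|f\|^2$ in $t$. Thus the weak integral $W_s=\int e^{ist}B(t)\,dt$ is bounded and weakly continuous in $s$, and $W_0\neq0$. For small $s$ it is nonzero and has eigencharacter $e^{isb}$. Taking powers gives $e^{ib}$. ∎

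### 3.3. Counting Differential Operators

**Lemma 7.** *If an algebraic subgroup $\mathbf J\subset\mathbf G$ satisfies $\mathcal K^{\mathbf J}=\mathbb C$, then $\dim\mathbf J\ge\dim Y+m$.*

*Proof.* Fix a linear form $q$ that is not identically zero on $Y$. Let $d_1,\dots,d_M$ be the operators $(p/q^N)v^\alpha$, where $|\alpha|\le N$ and $p$ runs over a basis of the forms of degree $N$ modulo those vanishing on $Y$. They are independent over $\mathbb C$, and $M\ge cN^{\dim Y+m}$ for some $c>0$.

Multiply the row $(gd_1,\dots,gd_M)$ on the left by $(gq/q)^N$. Its entries become
$$(gp/q^N)\,(\operatorname{Ad}(g)v)^\alpha .$$
These are polynomials of degree $O(N)$ in the matrix entries of $g$ and $g^{-1}$, with coefficients in $\mathcal D$. As $g$ runs over $\mathbf J$, the new rows therefore span a complex space of dimension $O(N^{\dim\mathbf J})$. By Lemma 2 they span $\mathcal K^M$ over $\mathcal K$. Hence $M=O(N^{\dim\mathbf J})$. ∎

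*Proof of the bound in Theorem 3.* Here $\dim Y=m$. Apply Lemmas 6(i) and 7 with $\mathbf J=\mathbf G$. ∎

### 3.4. From Zariski Closure to the Group Itself

A connected Lie group can be much smaller than its Zariski closure. The next lemma shows that the exponents detect all of the difference that matters.

**Lemma 8.** *If an algebraic subgroup $\mathbf J\supset\mathbf L$ has $\mathcal K^{\mathbf J}\ne\mathbb C$, then some nontrivial exponent is trivial on $\mathbf J$.*

*Proof.* Enlarge $\mathbf J$ so that its dimension is maximal subject to $\mathcal K^{\mathbf J}\neq\mathbb C$. It is normal, and it is proper by Lemma 6(i). By (F3) there is a homomorphism $\gamma$ from $\mathbb C^\times$ or $\mathbb C$ to $\mathbf G$ whose image is not in $\mathbf J$. The group $\mathbf J'=\mathbf J\cdot\operatorname{im}\gamma$ has larger dimension, so $\mathcal K^{\mathbf J'}=\mathbb C$.

For $d\in\mathcal D$, the operator $\gamma(t)d$ has coefficients in $\mathbb F(t)$. Expanding them at $t=\infty$ gives an injective homomorphism from $\mathcal D$ to the skew field $\mathcal K((t^{-1}))$, where $t$ is central. It extends to an embedding $\delta$ of $\mathcal K$. Applying $\gamma(s)$ to the coefficients of $\delta(w)$ amounts to substituting $st$ or $s+t$ for $t$, because this is true on $\mathcal D$.

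Take $w=PQ^{-1}=Q'^{-1}P'$ in $\mathcal K^{\mathbf J}\setminus\mathbb C$, and write $\delta(w)=\sum_{j\le N}w_jt^j$ with $w_N\ne0$. For $h\in\mathbf J$, normality gives $h\gamma(t)w=\gamma(t)w$, that is,
$$(\gamma(t)Q')(h\gamma(t)P)=(\gamma(t)P')(h\gamma(t)Q).$$
This holds for every $t$, hence for the expansions. So every $w_j$ lies in $\mathcal K^{\mathbf J}$.

In the multiplicative case, $\gamma(s)w_j=s^jw_j$. Then $w_0\in\mathbb C$, so some $z=w_j$ with $j\ne0$ is nonzero.

In the additive case, $w_N$ is fixed by $\gamma$ and so lies in $\mathbb C$. After subtracting a constant from $w$, we may assume $N\ne0$. Comparing coefficients of $t^{N-1}$ shows that $z=w_{N-1}/(Nw_N)$ satisfies $\gamma(s)z=z+s$.

Since $\mathbf G/\mathbf J$ is commutative, every $gz$ lies in $\mathcal K^{\mathbf J}$ and transforms under $\gamma$ as $z$ does. Hence $z^{-1}(gz)$, respectively $gz-z$, lies in $\mathcal K^{\mathbf J'}=\mathbb C$. This defines a nontrivial homomorphism $\chi$ or $a$ that is trivial on $\mathbf J$. Writing now $z=PQ^{-1}=Q'^{-1}P'$, we have
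$$Q'(gP)=\chi(g)P'(gQ)\qquad\text{or}\qquad Q'(gP)-P'(gQ)=a(g)Q'(gQ).$$
Comparing one nonzero coefficient shows that the homomorphism is rational in $g$, and hence algebraic. ∎

*Proof of the bounds in Theorem 4.* Choose finitely many exponents whose common kernel is that of all exponents. They form a homomorphism $\Theta:\mathbf G\to(\mathbb C^\times)^a\times\mathbb C^b$. By (F4), $A=\Theta(\tilde H)$ is a closed subgroup $\mathbb T^r\times\mathbb R^s$.

*Step 1: $A$ is large.* By (F3), applied to $\mathbf G/\mathbf L$, there is $\mathbf J\supset\mathbf L$ with $\mathbf J\cdot\ker\Theta=\mathbf G$ and $\dim\mathbf J=\dim\mathbf L+\dim\Theta(\mathbf G)$. No nontrivial exponent is trivial on $\mathbf J$, so Lemmas 8 and 7 give
$$\dim Y+m\le\dim\mathbf L+\dim\Theta(\mathbf G)\le\dim\mathbf L+\dim\Theta(\mathbf H)+\dim(\mathbf G/\mathbf{LH}).$$
We have $\dim Y=\dim(\mathbf G/\mathbf{LH})+\dim\mathbf L-\dim(\mathbf L\cap\mathbf H)$. Also $\dim(\mathbf L\cap\mathbf H)=\dim(\mathfrak l\cap\mathfrak h)$ by (F2), and $\dim_{\mathbb C}\Theta(\mathbf H)\le\dim_{\mathbb R}A$. Therefore
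$$m\le\dim(\mathfrak l\cap\mathfrak h)+r+s.\tag{1}$$

*Step 2: $\Theta(H)$ is dense in $A$.* Let $\omega_0$ be a unitary character of $(\mathbb C^\times)^a\times\mathbb C^b$ that is trivial on $\Theta(H)$. By Lemma 6(ii), $\omega=\omega_0\circ\Theta$ is the eigencharacter of a unitary $W$.

The function $u(go)=\omega(g)$, $g\in G$, is well defined on $X$. Multiplication by $u$ transforms under $G$ by $\omega^{-1}$ and commutes with $\pi(\tilde H)$. Thus $uW$ commutes with $\pi(G)$ and is a scalar. Conjugating it by $\pi(\tilde H)$ shows that $\omega_0$ is trivial on $A$. This proves density.

A dense connected Lie subgroup of $\mathbb T^r\times\mathbb R^s$ maps onto $\mathbb R^s$. If its dimension is $s$, it is a graph over $\mathbb R^s$, hence closed, and then $r=0$. Since $d\Theta$ vanishes on $\mathfrak l$, we obtain
$$\dim H\ge\dim(\mathfrak l\cap\mathfrak h)+s+\min(r,1)\ge m-r+\min(r,1),\tag{2}$$
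where the second inequality is (1).

*Step 3: $r\le\lfloor m/2\rfloor$.* An element of $\tilde H\subset\operatorname{Aut}\mathfrak g$ that acts trivially on $X$ fixes every vector field in $\mathfrak g$, so it is the identity. A compact torus in $\tilde H$ fixes $o$ and preserves a Riemannian metric on the connected manifold $X$. It therefore acts faithfully on $T_oX$ and has dimension at most $\lfloor m/2\rfloor$. Now apply (F4).

For $m\ge2$, (2) gives $\dim H\ge\lceil m/2\rceil+1$. As $\dim G=m+\dim H$, this proves (b).

For $m\ge4$ and $r<\lfloor m/2\rfloor$, (2) gives $\dim H\ge\lceil m/2\rceil+2$. It remains to treat $r=\lfloor m/2\rfloor$ with $dx$ invariant. Lemma 9 in Appendix A shows that then $m$ is odd, $\dim(\mathfrak l\cap\mathfrak h)\ge2$ and $s\ge r$. The first inequality in (2) gives $\dim H\ge r+3=\lceil m/2\rceil+2$. This proves (a). ∎

## 4. Examples

The first two families have the form $G=H\ltimes\mathbb R^m$ with $H\subset GL(m)$. An operator commuting with translations is a Fourier multiplier. Hence $\pi$ is irreducible whenever the closure of $H^\top$ has a conull orbit in frequency space.

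The feature $\sigma(\mathbf a\cdot\mathbf x-b)$ is joint invariant under every such $G$, for the action
$$(L,\mathbf t)\cdot(\mathbf a,b)=(L^{-\top}\mathbf a,\ b+\mathbf t\cdot L^{-\top}\mathbf a).$$
When $\det L=1$, both Lebesgue measures are invariant. Let $\sigma$ be a nonzero Schwartz function whose Fourier transform vanishes near $0$. Its ridgelet transform is a nonzero multiple of an isometry (Murata, 1996; Candès, 1998). So these families yield the reconstruction formula of Theorem 1 with a nonzero constant.

### 4.1. Smallest Algebraic Group

**Example.** For $m\ge2$, let $H$ consist of the maps
$$x\mapsto(t_1x_1+cx_m,\ t_2x_2,\ \dots,\ t_mx_m),\qquad t_j\in\mathbb R^\times,\quad t_1\cdots t_m=1,\quad c\in\mathbb R .$$
It is the group of real points of a connected algebraic group of dimension $m$. Its transpose acts by
$$\xi\mapsto(t_1\xi_1,\dots,t_{m-1}\xi_{m-1},\ t_m\xi_m+c\xi_1),$$
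and is transitive on $\{\xi_1\cdots\xi_{m-1}\ne0\}$. This gives equality in Theorem 3.

### 4.2. Smallest Connected Lie Group

Fix rationally independent real numbers $\alpha_1,\dots,\alpha_k$, and put
$$D_k=\{(e^{s_1+i\alpha_1t},\dots,e^{s_k+i\alpha_kt}) : s_1,\dots,s_k,t\in\mathbb R\}.$$
This group has dimension $k+1$ and is dense in $(\mathbb C^\times)^k$. For $m=2k$, the group $D_k\ltimes\mathbb C^k$ gives equality in Theorem 4(b). To preserve volume, we add a coordinate that absorbs the determinant.

**Example.** Write $m=2k+e$ with $k\ge1$ and $e\in\{1,2\}$. Identify $\mathbb R^m$ with $\mathbb C^k\times\mathbb R$ or $\mathbb C^k\times\mathbb C$ accordingly. Let $H$ consist of the maps
$$(z,w)\mapsto\bigl(\lambda_1z_1+cw,\ \lambda_2z_2,\ \dots,\ \lambda_kz_k,\ |\lambda_1\cdots\lambda_k|^{-2/e}w\bigr),\qquad\lambda\in D_k,\quad c\in\mathbb C .$$
This group is connected and solvable, and has determinant $1$. In its closure, $\lambda$ ranges over $(\mathbb C^\times)^k$.

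The transpose multiplies the frequency $\zeta_j$ by $\bar\lambda_j$. It rescales the last frequency and adds $\operatorname{Re}(\bar c\zeta_1)$ or $\bar c\zeta_1$ to it. So the closure is transitive on $\{\zeta_1\cdots\zeta_k\ne0\}$, and $\pi$ is irreducible. Finally,
$$\dim G=m+k+3=\lceil3m/2\rceil+2,$$
which is equality in Theorem 4(a).

### 4.3. One Group for All Dimensions

**Example.** Let $n=m-5\ge3$. Use coordinates $(\theta,z,x,y)$ on $X=\mathbb T^2\times\mathbb C\times\mathbb R\times\mathbb R^n$. Let $G_0$ be generated by the maps
$$z\mapsto z+c_0+c_1e^{i\theta_1}+c_2e^{i\theta_2}+c_3x,\qquad x\mapsto x+b,\qquad(z,x)\mapsto(\lambda z,|\lambda|^{-2}x),$$
with $c_j\in\mathbb C$, $b\in\mathbb R$ and $\lambda\in\mathbb C^\times$. It is a connected solvable group of dimension $11$, and it preserves volume.

After a Fourier transform in $z$, the first family acts by multiplications that separate the points $(\theta,\zeta,x)$ with $\zeta\ne0$. An operator commuting with it is therefore a field $W(\theta,\zeta,x)$ of operators on $L^2(\mathbb R^n)$. Commuting with the other two families removes the dependence on $(\zeta,x)$.

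Let $J$ be the volume-preserving group of Section 4.2 acting on $\mathbb R^n$. Fix $\kappa=(1,\alpha)$ with $\alpha$ a Liouville number. A smooth map $\nu:\mathbb T^2\to\operatorname{Lie}J$ defines a smooth volume-preserving flow
$$\Phi_t(\theta,z,x,y)=(\theta+t\kappa,\ z,\ x,\ C_t(\theta)y),\qquad \dot C_tC_t^{-1}=\nu(\theta+t\kappa),\quad C_0=1 .$$
The flow normalizes $G_0$, acting on it by rotating $c_1$ and $c_2$. Hence the $12$-dimensional group $G=\mathbb R\ltimes G_0$ depends on neither $n$ nor $\nu$. By Lemma 10 in Appendix B, $\nu$ can be chosen so that every bounded field $W(\theta)$ commuting with the flow is a constant scalar. This proves Theorem 5.

## 4. Discussion

We determined the least dimension of a group for which Schur's lemma yields the reconstruction formula, both for algebraic groups and for connected Lie groups on simply connected homogeneous domains. The proof explains the two answers. Irreducibility needs $2m$ algebraic degrees of freedom, since the algebra of differential operators grows at that rate. The only available saving is to replace a compact torus by a dense line in it, and a torus fixing a point has dimension at most $m/2$.

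Some hypothesis such as connectedness is needed for a dimension bound, because a countable dense subgroup of the affine group is also irreducible. Theorem 5 shows that transitivity is needed too. That theorem concerns irreducibility alone, and we do not claim a nonzero ridgelet transform for its action. We leave open whether Theorem 4 holds for disconnected stabilizers. In part (b) with odd $m$, our lower bound and example differ by one.

## Appendix A. The Case of a Largest Torus

We keep the notation of the proof of Theorem 4.

**Lemma 9.** *If $dx$ is invariant and $r=\lfloor m/2\rfloor\ge1$, then $m$ is odd, $\dim(\mathfrak l\cap\mathfrak h)\ge2$, and $s\ge r$.*

### A.1. Preliminaries

Let $T$ be a maximal compact torus of $\tilde H$. By (F4) and Step 3, $\dim T=r$ and $d\Theta$ is injective on $\mathfrak t$. In particular $\mathfrak t\cap\mathfrak l=0$.

If $\tilde H$ were not solvable, its commutator subgroup would contain a circle, and a conjugate of that circle would lie in $T$. This is impossible, so $\mathbf H^0=\mathbf S\ltimes\mathbf U$, where $\mathbf S\supset T$ is a torus and $\mathbf U$ is unipotent, both defined over $\mathbb R$.

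Under $T$, the space $T_oX=\mathfrak g/\mathfrak h$ splits into planes $E_1,\dots,E_r$ with linearly independent weights $\varepsilon_j$, together with a fixed line $E_0$ if $m$ is odd. Put $E=E_1\oplus\dots\oplus E_r$. Every $T$-weight of $(T_oX)_{\mathbb C}$ has multiplicity one. Let $\mathfrak n$ be the image of $\operatorname{Lie}\mathbf U(\mathbb R)$ in $\operatorname{End}(T_oX)$.

### A.2. Proof

*Step 1: $\mathfrak n\subset\operatorname{Hom}(E_0,E)$.* Here $E_0=0$ if $m$ is even. The iterated kernels of $\mathfrak n$ form a $T$-stable flag. So we can order the summands in such a way that $\mathfrak n$ maps each into the sum of the earlier ones.

The space of all such maps splits under $T$ into planes with weights $\pm(\varepsilon_i+\varepsilon_j)$, $\pm(\varepsilon_i-\varepsilon_j)$ and, for odd $m$, $\pm\varepsilon_j$. These planes are pairwise inequivalent, so $\mathfrak n$ is a sum of some of them.

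Suppose $\mathfrak n$ contains such a plane in $\operatorname{Hom}(E_j,E_i)$ with $j\ne0$. Then $\mathbf U$ can change the $E_j^*$-component of a generic covector arbitrarily while keeping the other components. Every $\mathbf U$-invariant rational function on $T_o^*X$ is therefore fixed by the circle in $T$ that rotates only $E_j$.

If $gz=\chi(g)z$ with $z\neq 0$, the principal symbol of $z$ transforms in the same way. By homogeneity of $Y$, it restricts to a nonzero rational function on the fiber $T_o^*X$. This function is $\mathbf U$-invariant, so $\chi$ is trivial on that circle. Additive exponents vanish on every circle. This contradicts the injectivity of $d\Theta$ on $\mathfrak t$.

*Step 2: $\mathbf S\cap\mathbf L$ is finite.* Otherwise, since $\mathfrak t\cap\mathfrak l=0$, its Lie algebra contains a real element $h\ne0$ with real eigenvalues. By (F5), $\mathbf S$ lies in a reductive Levi subgroup of $\mathbf G$, with real Lie algebra $\mathfrak m$. We have $h\in\mathfrak m\cap\mathfrak l=[\mathfrak m,\mathfrak m]\subset\mathfrak g$.

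Choose a Cartan subalgebra of $\mathfrak m$ containing $\operatorname{Lie}\mathbf S(\mathbb R)$, and a root $\beta$ with $\beta(h)\ne0$. The roots $\beta$ and $-\bar\beta$ agree on $\mathfrak t$ and differ on $h$. By multiplicity one, at least one of them does not occur as an $\mathbf S$-weight of $(\mathfrak g/\mathfrak h)_{\mathbb C}$. Its root vector $e$ then lies in $\mathfrak h_{\mathbb C}$, and it lies in $\operatorname{Lie}\mathbf U$ because its weight is nonzero.

Complete $e$ to an $\mathfrak{sl}_2$-triple $(e,h',f)$ with $f$ in the opposite root space. By Step 1, the class of $h'=[e,f]$ modulo $\mathfrak h_{\mathbb C}$ lies in $E_{\mathbb C}$. It also has $T$-weight zero, so $h'\in\mathfrak h_{\mathbb C}$. Since $\mathfrak h$ is solvable, $f\notin\mathfrak h_{\mathbb C}$.

For $j>0$, the map $(\operatorname{ad}e)^j$ is a bijection from the $(-j)$-eigenspace of $\operatorname{ad}h'$ in $\mathfrak g_{\mathbb C}$ to the $j$-eigenspace, and it preserves $\mathfrak h_{\mathbb C}$. So in $\mathfrak h_{\mathbb C}$ the eigenvalue $j$ occurs at least as often as $-j$. For $j=2$ the inequality is strict, because $(\operatorname{ad}e)^2f=-2e$. Hence $h'$ has positive trace on $\mathfrak h_{\mathbb C}$ and negative trace on $(\mathfrak g/\mathfrak h)_{\mathbb C}$. This contradicts the invariance of $dx$.

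*Step 3: invariant lines give exponents.* Let $\ell\subset(T_oX)_{\mathbb C}$ be an $\mathbf H^0$-invariant line, with character $\lambda_\ell$. By Step 2, a power of $\lambda_\ell$ extends to $\mathbf G$. Thus conjugation by $\mathbf H$ fixes $\lambda_\ell$, and multiplicity one shows that $\mathbf H$ preserves $\ell$. For a suitable common $N\geq1$, we then have $\lambda_\ell^N=\chi_\ell|_{\mathbf H}$ with $\chi_\ell$ a character of $\mathbf G$.

Fix $0\ne v\in\ell$. The formula $go\mapsto\chi_\ell(g)^{-1}(gv)^{\otimes N}$ defines an algebraic tensor field on $Y$. Locally it equals $D^{\otimes N}$ for a vector field $D$ that is unique up to a root of unity. So the differential operator $z_\ell=D^N$ is well defined, and $gz_\ell=\chi_\ell(g)z_\ell$.

Write $D=\varphi D_0$ with $D_0\in\sum_i\mathbb Fv_i$ and $\varphi^N\in\mathbb F$. Then $D_0\varphi/\varphi\in\mathbb F$, so $z_\ell\in\mathcal D$. Hence $\chi_\ell$ is an exponent and factors through $\Theta$.

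*Step 4: the $\lambda_\ell$ are multiplicatively independent on $\tilde H$.* Suppose $\prod\lambda_\ell^{c_\ell}=1$ on $\tilde H$. After multiplying the integers $c_\ell$ by a common factor, $\prod\chi_\ell^{c_\ell}$ is trivial on $\mathbf H$. It is then the exponent of a function $u\in\mathbb F$, and $u^{-1}\prod z_\ell^{c_\ell}$ lies in $\mathcal K^{\mathbf G}=\mathbb C$. The symbol of this element at $o$ is a monomial in independent linear forms, with powers $Nc_\ell$. So every $c_\ell$ is zero.

*Step 5: conclusion.* Suppose $\mathfrak n=0$. Then all $m$ weight lines are invariant, and the product of their characters is the determinant on $T_oX$. This equals $1$ on $H$. Its $N$-th power factors through $\Theta$, and $\Theta(H)$ is dense in $\Theta(\tilde H)$, so that power equals $1$ on $\tilde H$. This contradicts Step 4.

Hence $\mathfrak n\ne0$. By Step 1, $m$ is odd and $\operatorname{Lie}\tilde H$ contains a plane of nonzero $T$-weight. This plane consists of commutators, so it lies in $\mathfrak l\cap\mathfrak h$ by (F2).

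Finally, the $2r$ weight lines in $E_{\mathbb C}$ are invariant. Steps 3 and 4 give $r+s\ge\dim\Theta(\mathbf H)\ge2r$. ∎

## Appendix B. An Irreducible Smooth Cocycle

We keep the notation of Section 4.3, and identify elements of $J$ with their unitaries on $L^2(\mathbb R^n)$. All integrals over tori are normalized.

**Lemma 10.** *There is a smooth $\nu:\mathbb T^2\to\operatorname{Lie}J$ such that every bounded measurable operator field $W(\theta)$ commuting with the flow is a constant scalar.*

*Proof.* Such fields are the bounded functionals on the space $\mathcal B$ of integrable maps from $\mathbb T^2$ to the trace class. The flow acts isometrically on $\mathcal B$. For fixed $\eta\in\mathcal B$ and $\tau>0$, the average of $\eta$ over the time interval $[0,\tau]$ depends continuously on $\nu$ in the uniform norm. Let $\mathcal B_0=\{\eta:\int\operatorname{tr}\eta=0\}$, and choose a sequence $\eta_k\in\mathcal B_0$ with every tail dense.

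We first claim that if $\operatorname{tr}S=0$, then $0$ lies in the trace-norm closed convex hull of $\{g^{-1}Sg:g\in J\}$. If not, the Hahn–Banach theorem gives a bounded $V$ with $\operatorname{Re}\operatorname{tr}(gVg^{-1}S)\ge1$ for all $g$. The solvable group $J$ has a fixed point in the weak\* closed convex hull of the operators $gVg^{-1}$. That point is a scalar by irreducibility, contradicting $\operatorname{tr}S=0$.

Since $J$ is connected, a smooth loop can spend nearly prescribed fractions of time at finitely many prescribed points. So there are smooth loops $\gamma:\mathbb T\to J$ with $\|\int\gamma^{-1}S\gamma\|_1$ arbitrarily small.

We now construct smooth maps $b_k:\mathbb T^2\to J$, starting from $b_0=1$, and put $\nu_k=(\partial_\kappa b_k)b_k^{-1}$. Given $b_{k-1}$, let $S=\int b_{k-1}^{-1}\eta_kb_{k-1}$. Choose a loop with $\|\int\gamma^{-1}S\gamma\|_1<1/k$, and put
$$b_k(\theta)=b_{k-1}(\theta)\,\gamma(q\cdot\theta),\qquad q\in\mathbb Z^2 .$$
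As $|q|\to\infty$, the integral $\int b_k^{-1}\eta_kb_k$ tends to $\int\gamma^{-1}S\gamma$ in trace norm. To see this, approximate $b_{k-1}^{-1}\eta_kb_{k-1}$ by simple functions and apply the Riemann–Lebesgue lemma. Moreover,
$$\nu_k-\nu_{k-1}=(q\cdot\kappa)\operatorname{Ad}(b_{k-1}(\theta))\,(\gamma'\gamma^{-1})(q\cdot\theta)$$
has $C^k$-norm $O(|q\cdot\kappa|\,|q|^k)$. Because $\alpha$ is Liouville, we can choose $q$ so that this norm is as small as we wish, while $\|\int b_k^{-1}\eta_kb_k\|_1<1/k$.

The flow of $\nu_k$ is conjugate by $b_k$ to the irrational linear flow on $\mathbb T^2$. The time averages of $\eta_k$ under it therefore converge in $\mathcal B$ to $b_k\bigl(\int b_k^{-1}\eta_kb_k\bigr)b_k^{-1}$. Fix $\tau_k$ for which the average has norm less than $1/k$.

Make all later increments so small that the $\nu_k$ converge in $C^\infty$ to some $\nu$, and that the same average for the flow of $\nu$ has norm less than $2/k$. If $W$ commutes with this flow, then $|\langle W,\eta_k\rangle|\le2\|W\|/k$ for every $k$. So $W$ annihilates $\mathcal B_0$ and is a constant scalar. ∎
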